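# Frozen Beams: Changepoint-Aware Bayesian Learning Can Stop Admitting Changepoints and Has Linear Regret at Every Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changepoint-aware Bayesian regression tempers its posterior when the data suggest a shift, and keeps the $K$ best histories of such decisions in a beam. The ARCADE framework uses this scheme to learn robot dynamics and states a regret bound logarithmic in time. We ask whether the beam can still accept a changepoint after a long calm period. We show that it can *freeze*: it fills with old false alarms and never retains a new changepoint again. This happens with a correct prior and noise model, in every dimension, and for every feature process that is persistently exciting over sliding windows. For every finite width, freezing has positive probability, and this probability is $1-O(e^{-c/(1-\beta)})$ as the tempering parameter $\beta$ tends to one. A shift after $n$ calm steps then goes unanswered for order $n$ steps, and a small shift goes unanswered forever. Expected regret is therefore linear after a single shift, which disproves the logarithmic bound. No choice of width as a function of the horizon avoids linear worst-case regret. All results also hold when histories are ranked by their exact posterior probability.

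## I. Introduction

A robot may operate for a long time before its dynamics change, so an adaptive model must stay ready while nothing happens. Yadav et al. [1], building on Li et al. [2], let a Bayesian linear decoder either continue or temper its precision at each step. A beam retains the $K$ highest-scoring sequences of decisions.

Tempering is proposed at every step, so the learner appears to be always ready. However, a proposal matters only if it survives the step at which it is made. A new changepoint has one observation of evidence in its favor, and the value of one observation vanishes as the posterior concentrates. An old false alarm can keep a fixed positive amount of evidence forever. Once $K-1$ such alarms sit beside the no-change history, there is no room for anything new.

The main difficulty is to show that this state is typical. A newly admitted hypothesis is usually displaced almost at once, so the beam might plausibly keep turning over forever. We rule this out with a potential function whose drift is barely non-summable.

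Our contributions are:

- A freezing theorem for every finite width, in any dimension, with features that may depend on past observations.
- A lower bound, linear in the length of the calm period, on both the response delay and the regret after any fixed shift.
- A linear worst-case regret bound that is uniform over all widths, from $K=1$ to $K=\infty$.

### A. Related Works

Pruning is standard in Bayesian online changepoint detection [3], [4]. Li et al. [2] introduced beam search over tempered histories. They observed empirically that retained histories become similar, and proposed a diversification heuristic. Yang, Fearnhead and Grose [5] give a simulated example in which pruning discards change locations that later become probable, and they merge hypotheses instead. Duran-Martin [6] motivates top-$K$ retention by a one-step predictive divergence bound. Loss of the correct path is also a classical concern in beam decoding [7]. To our knowledge, no earlier work shows that a changepoint beam permanently stops admitting changepoints, or gives a regret lower bound valid at every width.

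Methods that retire restarted learners on a fixed schedule attain polylogarithmic regret per shift for exp-concave losses, with logarithmically many learners [8], [9]. Limited memory alone therefore does not explain our lower bounds.

Our potential argument follows the Lyapunov method for near-critical processes [10]. The example for very wide beams adapts the classical covariance windup of least squares with forgetting [11].

## II. Methodology

### A. Model and Beam Update

We observe
$$y_k=Z_k\theta_k+\epsilon_k,\qquad \epsilon_k\overset{\rm iid}{\sim}\mathcal N(0,I_d),\qquad\theta_k\in\mathbb R^D. \tag{1}$$
The model of [1] has this form after stacking the decoder rows and dividing each output by its noise level. The matrix $Z_k$ may be any measurable function of $y_1,\dots,y_{k-1}$. Except in Theorem III.2, we assume that along every trajectory
$$\|Z_k\|\le R,\qquad \sum_{i=k}^{k+W-1}Z_i^\top Z_i\succeq\alpha I\quad\text{for all }k\ge1, \tag{2}$$
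where $\alpha>0$. This is the sliding-window excitation that [1] monitors on flight data.

Let $\pi\in(0,\frac12)$ be the changepoint prior and $\gamma=\beta^2\in[\frac12,1)$ the tempering factor. These ranges include all values recommended in [1]. Put
$$\eta=1-\gamma,\qquad a=\log\frac{1-\pi}{\pi},\qquad \pi_1=\pi,\qquad\pi_0=1-\pi.$$

A *history* is a binary string carrying a mean $\mu$, a precision $P$ and a score. The empty history has state $(\mu_0,P_0)$, with $P_0\succ0$. Appending the bit $q$ at step $k$ gives
$$P'=\gamma^qP+Z_k^\top Z_k,\qquad P'\mu'=\gamma^qP\mu+Z_k^\top y_k. \tag{3}$$
With $p_q=\mathcal N(y_k;Z_k\mu,I+\gamma^{-q}Z_kP^{-1}Z_k^\top)$, the score increases by
$$\log(\pi_qp_q)+\nu\log\frac{p_q}{\pi_0p_0+\pi_1p_1}. \tag{4}$$
The algorithm of [1] uses $\nu=1$, and $\nu=0$ gives the exact joint log-probability. We treat both.

The beam $\mathcal H_k$ keeps the $K$ best extensions of the members of $\mathcal H_{k-1}$. Ties favor the history with a zero at the last position where the two differ. The beam *admits a changepoint* at step $k$ if some member of $\mathcal H_k$ ends in a one.

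The estimate $\hat\mu_k$ averages the members' means with weights proportional to their exponentiated scores. We measure
$$\mathcal R_T=\mathbb E\sum_{k=1}^T|Z_k(\hat\mu_{k-1}-\theta_k)|^2. \tag{5}$$
The true parameter sequence is an admissible comparator in [1]. The expected regret defined there is thus at least $\mathcal R_T$ times the smallest noise variance.

### B. The Beam under Stationary Dynamics

In this subsection $\theta_k\equiv\theta^\star\sim\mathcal N(\mu_0,P_0^{-1})$, so the learner's parameter prior and noise model are correct.

*a) The gain of a false alarm.* Call the all-zero history the *null*, with state $(\mu_k,P_k)$. *Child $b$* is the history whose only one is at position $b$. Its *gain* is
$$X_k^b=\text{score of child }b-\text{score of the null}+a .$$
The gain is defined whether or not the child survives.

Write $\Lambda=\log(p_1/p_0)$ and $\chi(x)=\log(1-\pi+\pi e^x)$. Up to a common constant, appending a zero adds $\log p_0-\nu\chi(\Lambda)$ to the score. Appending a one adds that amount plus $(1+\nu)\Lambda-a$. Let $\Lambda_k$ and $\Lambda_k^b$ be the values of $\Lambda$ at step $k$ for the null and for child $b$.

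**Lemma II.1 (Closed Form of the Gain).** *For $k\ge b$, let*
$$m=m_k^b=P_{b-1}^{1/2}(\mu_k-\mu_{b-1}),\qquad A=A^b_k=P_{b-1}^{1/2}P_k^{-1}P_{b-1}^{1/2}.$$
*Then $X_k^b=G_k^b+\nu E_k^b$, where*
$$G_k^b=\frac\eta2m^\top(I-\eta A)^{-1}m-\frac12\log\det\Big(I+\frac\eta\gamma(I-A)\Big), \tag{6}$$
$$E_k^b=\Lambda_b-\sum_{i=b+1}^k\big[\chi(\Lambda_i^b)-\chi(\Lambda_i)\big]. \tag{7}$$

For fixed $b$, the gain converges to a finite random limit, so the data never refute a false alarm. A child born at step $k$ starts with gain $(1+\nu)\Lambda_k$, which tends to zero. This suggests our main question:

*Is there a last time at which the beam admits a changepoint?*

*b) Freezing.* Let $\mathcal E$ be the event that all of the following hold:

- The null ranks strictly first at every step.
- Changepoints are admitted at only finitely many steps.
- The final beam consists of the null and $K-1$ children whose gains converge to limits in $(0,a/2]$.

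Below, $c,C,c_0$ are positive constants depending only on $K,\pi,d,D,R,\alpha,W,P_0$. The first lemma says that false alarms are unlikely to take the lead.

**Lemma II.2 (No Takeover).** *Let $N=\lfloor c_0/\eta\rfloor$ for a suitable $c_0$, and let $\eta$ be sufficiently small. There is a stopping time $\tau$, with $\mathbb P(\tau<\infty)\le Ce^{-cN}$, such that at every step $k<\tau$:*

- *the null ranks strictly first;*
- *every child among the candidates has $|X_k^b|\le a/8$ and $|m_k^b|^2\le N$;*
- *if $k\ge K-1$, the beam consists of the null and $K-1$ children.*

This still allows children to replace one another forever. The next lemma excludes that possibility.

**Lemma II.3 (Turnover Stops).** *For sufficiently small $\eta$, the event $\mathcal E$ holds almost surely on $\{\tau=\infty\}$.*

Together with a direct construction for general $\beta$, these lemmas answer the question.

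**Theorem II.4 (Freezing).** *Assume (2). For every finite $K$, every $\pi<\frac12$ and every $\beta^2\in[\frac12,1)$,*
$$\mathbb P(\mathcal E)>0\qquad\text{and}\qquad \mathbb P(\mathcal E)\ge1-Ce^{-c/(1-\beta)}.$$

The theorem applies to every feature process satisfying (2), so it needs no adversarial design. The second bound concerns gentle tempering, the regime of the quadrotor experiments in [1], where $\beta=0.997$.

## III. Regret under Nonstationarity

Freezing is harmless while the dynamics stay fixed, because every member's mean converges to $\theta^\star$. Its cost appears only after a shift.

*How long does a frozen beam take to respond?*

**Theorem III.1 (Linear Delay and Linear Regret).** *In the setting of Theorem II.4, let $\theta_k=\theta^\star+\Delta\mathbf 1\{k>n\}$. For each $\varepsilon>0$ there are $\rho,c'>0$ such that, for each $\Delta\ne0$ and all large $n$, the following hold with probability at least $\mathbb P(\mathcal E)-\varepsilon$.*

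1. *The null ranks first through step $n$. At every step $k>n$ with $(k-n)|\Delta|\le\rho k$, it still ranks first and no changepoint is admitted.*
2. *Those steps with $k\le2n$ contribute at least $c'n\min\{|\Delta|,|\Delta|^2\}$ to the sum in (5). This holds for any convex combination of the members' means.*

*In particular, $\mathcal R_{2n}=\Omega(n)$.*

If $|\Delta|\le\rho$, the condition in part 1 holds for all $k>n$, so no changepoint is ever admitted again. The predictions then agree asymptotically with plain Bayesian regression. Part 2 shows that reweighting the beam, or following its leader, does not help.

The constants in Theorem III.1 depend on $K$, which leaves one possible remedy.

*Does it suffice to let the width grow with the horizon?*

**Theorem III.2 (No Width Suffices).** *Let $d=D=1$ and fix $\pi,\beta,\mu_0,P_0,R$. There are $c',B,T_0>0$ with the following property. For every $T\ge T_0$ and every $K\in\{1,2,\dots,\infty\}$, there are deterministic features $Z_k\in[0,R]$ and parameters $|\theta_k|\le B$, with at most one shift, such that*
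$$Z_k=R\ \text{ for all }k>\sqrt T+1,\qquad\text{and}\qquad\mathcal R_T\ge c'T.$$

These instances satisfy the segmentwise excitation condition of [1]. The proof shows that one pause in the features, followed by one surprising observation, makes any polynomially wide beam behave as a beam of width two. Wider beams retain heavily tempered histories and suffer windup.

*Remark 1.* Theorems III.1 and III.2 contradict the adaptive regret theorem of [1]. Its proof uses an aggregation bound to compare the predictor with the true changepoint history. That bound applies only to a fixed set of competitors, whereas the beam's membership changes and need not include the true history.

## IV. Conclusion

A top-$K$ beam makes a new changepoint compete immediately against the luckiest false alarms of the past. We proved that under stationary dynamics the false alarms can win permanently, and that they do so with high probability under gentle tempering. A single late shift then causes linear regret, and no width removes this in the worst case. A logarithmic guarantee therefore requires a different algorithm. Reserving places for young hypotheses, as in [8], [9], is a natural starting point.

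## V. Limitations

We do not prove that the beam freezes with probability one for fixed $\beta$. We give no bound on the freezing time, and the constants in Theorem II.4 depend on $K$ and are not computed. Our results are asymptotic, so they do not conflict with the short-horizon experiments of [1]. They do not cover the locally normalized score or the diversification rule of [2]. Finally, the wide-beam case of Theorem III.2 relies on very large predictions. We have not determined the regret of superpolynomially wide beams with clipped predictions.

## Appendix A: Proofs

Constants may change from line to line, and do not depend on $\beta$ unless stated. We write $\asymp$ for two-sided bounds up to constants, and $\mathcal F_k=\sigma(y_1,\dots,y_k)$. We use two standard facts [12].

- **(F1)** A square-integrable martingale $M$ converges a.s. on $\{\langle M\rangle_\infty<\infty\}$, and is $o(\langle M\rangle_k)$ a.s. on the complement.
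- **(F2)** For adapted $Y_k\in[0,1]$, the series $\sum Y_k$ and $\sum\mathbb E[Y_k\mid\mathcal F_{k-1}]$ a.s. converge or diverge together.

### A. Proof of Lemma II.1 and Basic Estimates

Tempering at step $b$ multiplies the null's posterior density by $e^{g_b(\theta)}$, where
$$g_b(\theta)=\tfrac D2\log\gamma+\tfrac\eta2(\theta-\mu_{b-1})^\top P_{b-1}(\theta-\mu_{b-1}).$$
The ratio of the two marginal likelihoods at time $k$ is therefore the expectation of $e^{g_b}$ under $\mathcal N(\mu_k,P_k^{-1})$. This Gaussian integral equals $e^{G_k^b}$. The second term of (4) gives (7). ∎

We record some consequences. By (2), $P_k\asymp(k+1)I$. Let $s=k-b+1$ be the child's *age*. Since $0\preceq A\preceq I$ and $\eta\le\gamma$,
$$\begin{gathered}\eta\big(\tfrac12|m|^2-\operatorname{tr}(I-A)\big)\le G_k^b\le\eta\big(|m|^2-\tfrac14\operatorname{tr}(I-A)\big),\\ c(s-W)/k\le\operatorname{tr}(I-A)\le Cs/k.\end{gathered} \tag{8}$$

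By (3), the child's state satisfies
$$P_k^b=P_k-\eta P_{b-1},\qquad\mu_k^b-\mu_k=\eta(P_k^b)^{-1}P_{b-1}(\mu_k-\mu_{b-1}).$$
Let $r_k=y_k-Z_k\mu_{k-1}$ and $S_k=Z_kP_{k-1}^{-1}Z_k^\top$. For $k>b$, write the child's corresponding quantities as $r_k-e_k$ and $S_k+\Gamma_k$, so that $e_k=Z_k(\mu_{k-1}^b-\mu_{k-1})$. Then
$$|\mu_k^b-\mu_k|\asymp\frac{\eta\sqrt b}{k}|m_k^b|,\qquad \Gamma_k\asymp\frac{\eta b}{k^2}Z_kZ_k^\top. \tag{9}$$

As a function of $(r,S)$,
$$\Lambda(r,S)=\tfrac12r^\top\big[(I+S)^{-1}-(I+S/\gamma)^{-1}\big]r-\tfrac12\log\frac{\det(I+S/\gamma)}{\det(I+S)}.$$
Its coefficients are smooth and vanish when $\gamma=1$ or $S=0$. Since $\|S_k+\Gamma_k\|\le C/k$,
$$\begin{aligned}|\Lambda_k|&\le C\eta(1+|r_k|^2)/k,\\ |\Lambda_k^b-\Lambda_k|&\le C\eta\big[(1+|r_k|^2)\|\Gamma_k\|+(|r_k|+|e_k|)|e_k|/k\big]\\&\le C\eta^2\big[b(1+|r_k|^2)+|m_{k-1}^b|^2\big]/k^2.\end{aligned} \tag{10}$$
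These bounds control (7), because $\chi$ is 1-Lipschitz. Estimates (8)–(10) hold for arbitrary observations.

Under the stationary law, the innovations $\zeta_k=(I+S_k)^{-1/2}r_k$ are i.i.d. standard Gaussian, and $|r_k|\asymp|\zeta_k|$. The process $m^b$ is a martingale with $m^b_{b-1}=0$ and $|m_k^b-m_{k-1}^b|\le C|\zeta_k|/\sqrt k$. Its increments are conditionally Gaussian with covariances $A_{k-1}^b-A_k^b$, where $A^b_{b-1}=I$. The exponential maximal inequality, applied to each coordinate, gives
$$\mathbb P\Big(\sup_{i\ge k}|m_i^b-m_k^b|\ge x\,\Big|\,\mathcal F_k\Big)\le2D\exp\Big(-\frac{x^2}{2D\|A_k^b\|}\Big). \tag{11}$$
This also holds when $k$ is a stopping time.

### B. Proof of Lemma II.2

Let $\tau$ be the first step $k$ at which either

- (i) $\sum_{i\le k}|\zeta_i|^2>2d\max\{k,N\}$, or
- (ii) some child among the candidates has $|m_k^b|^2>N$.

*Structure before $\tau$.* For a candidate child at step $k<\tau$, summation by parts in (7) and (10) gives
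$$|\Lambda_b|+|E_k^b|\le C_1\eta\max\{1,N/b\}. \tag{12}$$
Hence $|X_k^b|$ and $2|\Lambda_k^b|$ are at most $C\eta N$, which is at most $a/8$ if $c_0$ is small.

During the first $K-1$ steps, every log-density in (4) is a quadratic polynomial in $r_1,\dots,r_{K-1}$. Its coefficients are smooth in $\gamma$ and the features, and at $\gamma=1$ they do not depend on the history. So, before $\tau$, a history with $j$ ones trails the null by $ja$, up to an error $C\eta N\le a/8$. Histories are thus ranked by their number of ones, and $\mathcal H_{K-1}$ consists of the null and all $K-1$ children.

At later steps before $\tau$, children score within $a/8$ of $-a$ relative to the null. Candidates with two ones score at most $-2a+a/4$. The three assertions follow by induction.

*Probability of stopping.* Event (i) has probability at most $Ce^{-cN}$ by chi-square tails. By (11), the probability that a child $b\le N$ causes (ii) is at most $CNe^{-cN}$.

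For children $b>N$, a union bound is unavailable. Enlarge $C_1$ so that $|m_k^b-m_{k-1}^b|\le C_1$ whenever $k>N$ and (i) does not occur. Choose a constant $M$ with
$$M^2/8-D-C_1>2C_1,\qquad 2De^{-M^2/(8D)}\le\tfrac12.$$
*Mark* child $b>N$ at the first $k<\tau$ at which it belongs to $\mathcal H_k$ and $|m_k^b|\ge M$. By (11), with conditional probability at least $\frac12$, it then satisfies $|m^b|\ge M/2$ forever.

In that case, (8) and (12) show that until $\tau$ its gain exceeds $2C_1\eta$, which bounds the gain of every newborn child. It therefore stays in the beam until $\tau$. At most $K-1$ marked children can do this. Hence the expected number of marked children is at most $2K$.

For large $N$, a child $b>N$ that causes (ii) without (i) must have been marked. It must also have moved by at least $\sqrt N-M-C_1\ge\sqrt N/2$ since marking. By (11), the total probability of this is at most $2K\cdot Ce^{-cN}$. ∎

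### C. Proof of Lemma II.3

Before $\tau$, the children occupy $K-1$ *slots*. At most one child enters per step, and it takes the slot of the child it displaces. Fix a slot. Let $X_k,m_k,s_k$ be the gain, the vector $m$ and the age of its occupant at time $k$.

For the occupant at time $k-1$, let $\delta_k$ be its gain increment at step $k$, and put $v_k=|e_k|^2+\|\Gamma_k\|^2$. Set $\delta_k=v_k=0$ for $k>\tau$. Then $v_k$ is predictable and $v_k\le CN/k$. On $\{\tau=\infty\}$,
$$X_k\ge X_{k-1}+\delta_k, \tag{13}$$
and both sides lie in $[-a/8,a/8]$.

For small $\eta$ and large $k$, we claim that
$$\begin{gathered}|\delta_k|\le C\sqrt{v_k}\,(1+|\zeta_k|^2),\qquad \mathbb E[\delta_k^2\mid\mathcal F_{k-1}]\ge cv_k,\\ |\mathbb E[\delta_k\mid\mathcal F_{k-1}]|\le C(v_k+k^{-2}).\end{gathered} \tag{14}$$
The increment of $G$ is $\log\mathcal N(r_k;e_k,I+S_k+\Gamma_k)-\log\mathcal N(r_k;0,I+S_k)$. This is a quadratic polynomial in $\zeta_k$ with variance $\asymp v_k$. Its mean is minus a Gaussian relative entropy, which is $O(v_k)$.

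By (10), the increment of $E$ has size at most $C\eta\sqrt{v_k}(1+|\zeta_k|^2)$. This proves the first two bounds for small $\eta$. For the third, use
$$\chi(x)=\pi x+O(x^2),\qquad\Lambda(r,S)=\frac{\eta}{2\gamma}(r^\top Sr-\operatorname{tr}S)+O\big((1+|r|^2)\|S\|^2\big). \tag{15}$$
These show that $\chi(\Lambda_k)$ and $\chi(\Lambda_k^b)$ both have conditional mean $O(v_k+k^{-2})$.

The remaining statements hold almost surely on $\{\tau=\infty\}$. Except in (17), constants may now depend on $\eta$.

*Step 1: $\sum v_k<\infty$.* By (13), for $\lambda>0$,
$$e^{\lambda X_k}-e^{\lambda X_{k-1}}\ge Y_k:=e^{\lambda X_{k-1}}\big(\lambda\delta_k+\tfrac12\lambda^2\delta_k^2+\tfrac16\lambda^3\delta_k^3\big).$$
For a large fixed $\lambda$ and all large $k$, (14) gives
$$\mathbb E[Y_k\mid\mathcal F_{k-1}]\ge cv_k-Ck^{-2},\qquad\mathbb E[Y_k^2\mid\mathcal F_{k-1}]\le Cv_k.$$
If $\sum v_k=\infty$, then (F1) gives $\sum Y_k=+\infty$. This contradicts the boundedness of $X_k$.

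*Step 2: a stronger summability.* We show that
$$\sum_k\frac{v_k}{(|X_{k-1}|+\sqrt{v_k}+1/k)\log k}<\infty. \tag{16}$$
Use the potential
$$f_k(x)=x+\frac1{2\log k}\int_0^{|x|}\log(1+ky)\,dy.$$
For $|x|\le a/8$ and large $k$, it is uniformly bounded, with
$$0\le f_k'\le2,\qquad f_k''(x)=\frac1{2(|x|+1/k)\log k}.$$
The inequality $(1+1/z)\log(1+z)\le1+\log(1+z)$, with $z=ky$, gives
$$\frac{\partial}{\partial k}\frac{\log(1+ky)}{\log k}\ge-\frac{1+\log(1+a)}{k\log^2k}\qquad(0\le y\le a).$$
So (13), monotonicity and Taylor's theorem yield
$$f_k(X_k)-f_{k-1}(X_{k-1})\ge f_k'(X_{k-1})\delta_k+\frac{\delta_k^2}{4(|X_{k-1}|+|\delta_k|+1/k)\log k}-\frac C{k\log^2k}.$$
The first terms on the right form a convergent series, by Step 1, (14) and (F1). The last terms are summable. Hence the middle terms are summable too.

By (14) and the Paley–Zygmund inequality, $|\delta_k|\ge c\sqrt{v_k}$ with conditional probability at least $c$. On that event, the middle term is at least a constant times the $k$-th term of (16). Now (F2) proves (16).

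*Step 3: a lower bound on $v_k$.* Extend $(\zeta_i)$ to a two-sided i.i.d. sequence. Call $t$ *good* if
$$\sum_{i=t-s+1}^t|\zeta_i|^4\le2s\,\mathbb E|\zeta_1|^4\quad\text{for all }s\ge1.$$
By the maximal ergodic inequality and Birkhoff's theorem, the good times have a density, which is at least $\frac12$. Put $J=K+W$.

**Claim.** *Let $t$ be large and good, and suppose all occupants during $[t-2J,t]$ were born after $t/5$. Put $u_k=|m_k|^2+s_k/t$. Then some $k\in(t-2J,t]$ satisfies*
$$v_k\ge c\,u_{k-1}/t,\qquad |X_{k-1}|+\sqrt{v_k}+1/k\le Cu_{k-1}.$$

Consider a candidate child $b>t/5$ of age $s$ during this window. Goodness gives $|\zeta_b|^2\le C\sqrt s$, and bounds the sum of $|\zeta_i|^2$ over its life by $Cs$. For $t\ge N$, (10) gives
$$|E^b|\le C(\eta\sqrt s+\eta^2s)/t, \tag{17}$$
with $C$ independent of $\eta$. For small $\eta$, (8) then implies
$$X^b\le\eta\big(|m^b|^2-cs/t+C/t\big),\qquad |X^b|\le C\big(|m^b|^2+s/t\big). \tag{18}$$
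Also $\sqrt{v_k}\le C(|m_{k-1}|/\sqrt t+1/t)$ by (9). This proves the claim's second inequality throughout the window.

Residuals in the window are bounded by a constant. Across it, each $m^b$ moves by $O(t^{-1/2})$ and each occupant's $\mu^b-\mu$ moves by $O(1/t)$. Children born within the window have $|X^b|\le C_2/t$. Moreover, any $W$ consecutive steps include one with $\|Z_k\|^2\ge\alpha/W$, and there $v_k\ge c/t^2$ by (9).

If the slot changes hands during $(t-2J,t-J]$, then $u_k\le C/t$ on $[t-J,t]$, and the claim follows.

Otherwise one child occupies it throughout $[t-2J,t-J]$. Its gain is at least $-C_2/t$ at some time in this stretch. If not, all $J\ge K$ children born in the stretch would outrank it and be retained alongside it, which is impossible. By (18), $s/t\le C(|m|^2+1/t)$ at that time. Hence $u_k\asymp|m_{t-2J}|^2+1/t$ throughout the stretch.

Over the first $W$ steps of the stretch, (2) and (9) give both
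$$\sum v_k\ge\frac c{t^2}\qquad\text{and}\qquad\sum v_k\ge\sum|e_k|^2\ge\frac{c|m_{t-2J}|^2}t-\frac C{t^2}.$$
A suitable convex combination of these bounds proves the claim.

*Step 4: the slot changes hands finitely often.* Suppose not. If an occupant $b$ holds the slot until time $4b$, with $b$ large, then $[3b,4b]$ contains at least $b/3$ good times. The claim applies to each, with $u\ge\frac12$. Each $k$ lies in at most $2J$ windows, so $\sum_{k>2b}v_k\ge c$. By Step 1, this happens for only finitely many $b$.

Thus, for all large $k$, the occupant at time $k$ was born after $k/4$. The claim then applies to every large good $t$. The series (16) is therefore at least
$$c\sum_{t\text{ large and good}}\frac1{t\log t}=\infty,$$
a contradiction.

*Step 5: the limiting gains are positive.* Fix $b$. We have $\mu_k\to\theta^\star$ and $A_k^b\to0$, so $G_k^b\to g_b(\theta^\star)$. By (10), $E_k^b$ converges with error $O(k^{-1}\log^2k)$. A final occupant outranks newborn children, whose gains tend to zero. Its limit $X_\infty^b$ therefore lies in $[0,a/8]$.

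If $X_\infty^b=0$, then $|g_b(\theta^\star)+\nu E_k^b|\le k^{-3/4}$ for all large $k$. Given $\mathcal F_k$, we have $\theta^\star\sim\mathcal N(\mu_k,P_k^{-1})$. So $g_b(\theta^\star)$ is a Gaussian variable with standard deviation at least $c|\nabla g_b(\mu_k)|/\sqrt k$, plus a remainder of order $1/k$ in probability.

Since $\nabla g_b(\mu_k)\to\eta P_{b-1}(\theta^\star-\mu_{b-1})\ne0$ a.s., the conditional probability of the above inequality tends to zero. Dominated convergence and Fatou's lemma give $\mathbb P(X_\infty^b=0)=0$. ∎

### D. Proof of Theorem II.4

The second bound follows from Lemmas II.2 and II.3 when $\eta$ is small, and for all $\eta$ after enlarging $C$.

For positivity, let constants depend on $\beta$. Take a large integer $L$, and then $n$ much larger. We prescribe target residuals up to time $Ln$, as functions of the past. The conditional density of $r_k$ is bounded below on bounded sets, so the targets are met to any fixed tolerance with positive probability. We take the tolerance so small that, for the realized features, its effect on all states and scores is $O(n^{-2})$, and we omit it below.

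*Phase 1: fill the beam with young children.* Let $t\le n+W$ be the first step after $n$ with $\|Z_t\|^2\ge\alpha/W$. Prescribe $r_k=0$ for $k<t$, so that all means equal $\mu_0$. Up to a common constant, appending a zero adds
$$-\tfrac12\log\det(I+S)-\nu\chi(\Lambda(0,S)).$$
Here $\Lambda(0,S)\le0$, so $\chi'\le\frac12$. Also $0\preceq(\gamma I+S)^{-1}-(I+S)^{-1}\preceq(I+S)^{-1}$. Differentiation shows that, as $S$ increases, this expression decreases at least half as fast as its first term.

Tempering only increases $S$. Hence a history with $j$ ones trails the null by at least $ja$, and
$$X^b\le G^b/2\le-\tfrac\eta8\operatorname{tr}(I-A^b). \tag{19}$$

The $K$ children born in the last $K$ steps before $t$ have gains $O(1/n)$, and they cannot all survive beside the null. When one is discarded, every member has relative score at least $-a-C/n$, and so is the null or a child. This persists until $t-1$, with a larger $C$, because gains move by $O(1/n)$ per step. By (19) and (8), all children in $\mathcal H_{t-1}$ have age $O(1)$.

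*Phase 2: give them positive gain.* Choose $r_t$ along the top left singular vector of $Z_t$ so that $\Lambda_t=a/8$. Then $|r_t|^2=O(n)$. Each child in the beam has $e_t=0$ and $\Gamma_t=(\eta/\gamma)S_t+O(n^{-2})$. So its $G$ increases by $a/8+o(1)$, and $\Lambda_t^b=a/(8\gamma)+o(1)$.

Since $\chi'\le\frac12$ on $(-\infty,a]$, every candidate child, including the newborn, has gain in $[a/16,a/4]$ up to $o(1)$. Candidates with two ones have relative score at most $-11a/8+o(1)$. Thus $\mathcal H_t$ consists of the null and $K-1$ children, each with $|m^b|+|E^b|\le C$.

*Phase 3: hold the gains until time $Ln$.* If $K=1$, prescribe zero residuals. Otherwise fix a child in $\mathcal H_t$. For bounded $r$ and $m$, (15) shows that its gain increment is
$$r^\top e-\tfrac12|e|^2+\tfrac\vartheta2(r^\top\Gamma r-\operatorname{tr}\Gamma)+O(n^{-3/2}),\qquad\vartheta=1-\nu\pi\eta/\gamma\ge\tfrac12.$$
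The main term is nonpositive at $r=0$. By (9), $|e|^2\le C|m|^2\|\Gamma\|$. Along a top eigenvector of $\Gamma$, signed so that $r^\top e\ge0$, the main term therefore has a zero with $|r|^2\le C(1+|m|^2)$. Prescribe this residual.

While the gain is at most $a$, (8) and (10) give
$$|m_k|^2\le C+C\sum_{i=t+1}^k\frac n{i^2}(1+|m_{i-1}|^2).$$
Since $\sum_{i>n}n/i^2\le1$, Grönwall's inequality bounds $m_k$ independently of $L$ and $n$. By induction on $k$, the residuals stay bounded and the gain moves by $O(Ln^{-1/2})$ in total.

The other children have the same $\mu_{b-1}$, and their matrices $P_{b-1}$ differ by $O(1)$. Their $e$ and $\Gamma$ thus differ by $O(n^{-3/2})$, so their gains also move by $O(Ln^{-1/2})$. All $\Lambda$ values are $O(1/n)$, so no changepoint is admitted.

*Phase 4: release the residuals.* For $k\ge Ln$ we have $\|A_k^b\|\le C/L$. By (11), Markov's inequality and Gaussian tails, the following hold together with conditional probability at least $\frac12$, for all children in the beam:
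$$\sup_{k\ge Ln}|m_k^b-m_{Ln}^b|\le L^{-1/4},\qquad\sum_{k>Ln}\frac{n(1+|r_k|^2)}{k^2}\le L^{-1/2},\qquad\sup_{k>Ln}\frac{|\zeta_k|}{\log k}\le1.$$
By (6), (7) and (10), the gains then converge and move by $O(L^{-1/4})$, while all $\Lambda$ values are $o(1)$. The gains remain in $[a/32,a/2]$ and nothing further is admitted. Hence $\mathcal E$ occurs. ∎

### E. Proof of Theorem III.1

Constants may depend on $\beta$. Up to time $n$, the data follow the stationary law. So for large $B$ and all large $n$, the following hold with probability at least $\mathbb P(\mathcal E)-\varepsilon/2$:

- The null has ranked first throughout.
- The other members of $\mathcal H_n$ are $K-1$ children born by time $B$, with gains in $[1/B,3a/4]$.
- $|\theta^\star|\le B$, and $|\mu_i|\le B$ for all $i\le B$.

With probability tending to one, we also have $|\sum_{i\le k}Z_i^\top\epsilon_i|\le k^{2/3}$ and $|\epsilon_k|\le\log k$ for all $k\ge n$. For such $k$,
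$$P_k(\mu_k-\theta^\star)=P_0(\mu_0-\theta^\star)+\sum_{i\le k}Z_i^\top\epsilon_i+(P_k-P_n)\Delta.$$
Hence, uniformly in $k\ge n$,
$$|\mu_k-\theta^\star|\le C|\Delta|(k-n)/k+o(1). \tag{20}$$

The steps $k>n$ with $(k-n)|\Delta|\le\rho k$ form an interval starting at $n+1$. On it, each child of $\mathcal H_n$ has $G_k^b=g_b(\mu_k)+o(1)$ by (6), and $E_k^b=E_n^b+o(1)$ by (10). Its gain therefore changes by at most $C_B\rho+o(1)$.

Choose $\rho$ so small that the gains stay in $[1/(2B),7a/8]$. All $\Lambda$ values are $o(1)$, so every candidate ending in a one has relative score at most $-a+o(1)$. It is rejected, and part 1 follows by induction.

For part 2, let $\rho'=\min\{\rho/|\Delta|,\rho_0\}$, where $\rho_0\le1$ is a small constant. For $n\le k\le n+\rho'n$, (9) and (20) put every member's mean within $C\rho_0|\Delta|+o(1)$ of $\theta^\star$. Summing over $n<k\le n+\rho'n$ and using (2),
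$$\begin{aligned}\sum|Z_k(\hat\mu_{k-1}-\theta^\star-\Delta)|^2&\ge\tfrac12\sum|Z_k\Delta|^2-R^2\sum|\hat\mu_{k-1}-\theta^\star|^2\\&\ge\Big(\frac\alpha{2W}-C\rho_0^2-o(1)\Big)\rho'n|\Delta|^2.\end{aligned}$$
This proves part 2. Taking $\varepsilon=\mathbb P(\mathcal E)/2$ gives $\mathcal R_{2n}=\Omega(n)$. ∎

### F. Proof of Theorem III.2

Translate so that $\mu_0=0$. Constants here may depend on $\beta$, but not on $K$ or $T$. During an initial pause, in which $Z_k=0$, a history with $j$ ones has mean zero, precision $\gamma^jP_0$ and relative score $-ja$. Put
$$w_0=\Big\lceil\frac{2\log T}{\pi\log(1/\gamma)}\Big\rceil .$$

*Wide beams: $K\ge2^{w_0+1}$.* Take $\theta_k\equiv0$ and pause for $w_0$ steps. Nothing is pruned through step $w_0+1$. After the pause, the number of ones has the $\mathrm{Bin}(w_0,\pi)$ distribution under the beam weights. A mode $j_0\ge\pi w_0-1$ has weight at least $1/(w_0+1)$.

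Set $Z_{w_0+1}=(\gamma^{j_0}P_0)^{1/2}\le C/T$, and $Z_k=R$ afterwards. With constant probability, $y_{w_0+1}\in[1,2]$. By (4), this step multiplies the total weight of each history's extensions by a weighted average of its $p_0$ and $p_1$. That factor is at most one. It is at least $c$ for histories with $j_0$ ones, whose predictive variances lie in $[2,3]$.

The extensions of those histories have means at least $1/(2Z_{w_0+1})$, and all other means are nonnegative. Hence $\hat\mu_{w_0+1}\ge cT/\log T$. The next step alone gives $\mathcal R_T\ge T$ for large $T$.

*Narrow beams: $2\le K<2^{w_0+1}$.* Here $K\le T^H$ for a constant $H$. Let $j=1$ if $K\le\sqrt T$, and $j=\lceil3H\rceil$ otherwise. Pause for $w=\lceil jK^{1/j}\rceil\le\sqrt T$ steps, and set $Z_k=R$ afterwards.

For large $T$, at most $(w+1)^{j-1}\le K/2$ histories have fewer than $j$ ones, so all of them survive the pause. There are $\binom wj\ge K$ histories with exactly $j$ ones. A history with at most $j$ ones is discarded only when such histories fill the beam, and they then continue to fill it. So $\mathcal H_w$ has $K'$ members with exactly $j$ ones, where $K/2\le K'<K$, and all other members have fewer.

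Draw $\theta^\star\sim\mathcal N(0,(\gamma^{j+1}P_0)^{-1})$. Condition on $y_{w+1}\in[Y,Y+1]$ for a large constant $Y$, an event of constant probability. The $K'$ candidates with $j+1$ ones have a common score and a common state $(\mu',P')$. Their predictive variance is strictly the largest, so by (4) they lead all other candidates by at least $cY^2$. The conditional law of $\theta^\star$ given the data is exactly $\mathcal N(\mu',1/P')$.

Suppose also that $|y_{w+2}-R\mu'|\le M$, with $Y$ large in terms of $M$. Then the $2K'\ge K$ extensions of these leaders outrank all other candidates.

Compare with a beam of width two started from $(\mu',P')$. As long as its null ranks first, the width-$K$ beam consists of $K'$ copies of that null and $K-K'$ copies of its second member. This follows by induction. The null's continuation has $K'$ copies, every other candidate has at least $K-K'$ copies, and the tie rule orders distinct candidates identically in both beams.

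Add a shift $\Delta=1$ after time $\lfloor T/2\rfloor$, and apply Theorem III.1 to the width-two beam. With conditional probability at least some $p>0$, its null stays first long enough that every convex combination of the means incurs loss at least $cT$. By translation invariance, $p$ and $c$ do not depend on $\mu'$. Also, $P'$ takes only two possible values.

Choose $M$ so that the residual condition fails with conditional probability below $p/4$. Then choose $Y$. Finally choose $B$ so that $|\theta^\star|>B-1$ has conditional probability below $p/4$. Averaging over $\theta^\star$ yields a deterministic $|\theta^\star|\le B-1$ with $\mathcal R_T\ge c'T$.

For $K=1$, apply Theorem III.1 directly with $Z_k\equiv R$, and truncate $\theta^\star$ in the same way. ∎
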